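# Saturated Conditional Independence under Uncertainty: A Short Completeness Proof by Splitting Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Link (2013) axiomatized the implication of saturated conditional independence statements over finitely many random variables with finite domains, where data may be missing and independence is required only given conditions without missing values. A shorter, self-contained proof of this theorem is presented. It needs no independence basis, and only uses models in which two variables record one coin toss and all others are constant. It also applies to fixed domains, provided each has a value besides the missing-value marker. The same argument recovers Link's logical and database characterizations, and gives a linear-time decision procedure on a unit-cost random access machine.

## 1 Introduction

**Background.** A conditional independence statement $I(Y,Z\mid X)$ says that $Y$ and $Z$ carry no information about each other once $X$ is known. It is *saturated*, or an SCI statement, when $X$, $Y$ and $Z$ partition the set of all variables. For complete data, implication between SCI statements has a finite axiomatization (Geiger and Pearl 1993). Link (2013) admitted a marker for missing data and showed that the classical weak contraction rule then fails. His main theorem (Link 2013, Theorem 3) states that four rules, collected in a set $\mathfrak U$, are complete for the new semantics. He went on to characterize implication by the situations of Levesque (1989) and by the multivalued dependencies of Lien (1979; 1982). Koehler and Link (2014) extended the study to undetermined sets of variables.

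**Motivation.** Link's proof adapts the dependency basis method of database theory (Beeri, Fagin, and Howard 1977). It forms the Boolean algebra of sets that are provably independent of their complement given $X$, passes to its atoms, and characterizes derivability by these atoms. It then builds a model from one atom and verifies every premise by cases on the probabilities involved, returning to derivations in the last case. Much of this can be avoided. The marker can switch off every variable outside the condition except two, so implication can be examined one pair of variables at a time.

**Contributions.** We prove that $\Sigma$ implies $I(Y,Z\mid X)$ exactly when each $u\in Y$ and $v\in Z$ lie on opposite sides of some member of $\Sigma$ whose condition is contained in $X$. One family of models, which does not depend on $\Sigma$, shows that this criterion is necessary. One set identity turns the criterion into a derivation. These two steps are the entire completeness proof. They need one non-marker value in each domain, where Link assumed two. The criterion also gives short proofs of his other characterizations, and replaces his use of the almost linear time algorithm of Galil (1982) by a single pass of partition refinement. No earlier result is used in any proof.

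Several ideas are borrowed. The rules and the closure properties they induce are Link's. He too uses models with two equally likely events and constant markers, and counterexamples with two tuples go back at least to Sagiv et al. (1981). The closest precursor is the proof of Theorem 7 in (Link 2013), where a situation with just two false atoms is used to compare two logics, after completeness has been established. Pairs of variables also serve as witnesses in the lattice criterion of Niepert, Van Gucht, and Gyssens (2008) for complete data, whose proof runs an induction over all intermediate conditions. Our set identity is the familiar one from the lattice proof of the Stone–Weierstrass theorem (Stone 1948).

What we offer is the direct proof from pairs. The criterion itself can be extracted from Link's results and may be known for Lien's dependencies. Our point of comparison is Link's proof, the simplest earlier one that we know; we have not compared with the full texts of Lien or of Koehler and Link.

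**Organization.** Section 2 fixes the definitions, and Section 3 proves the main theorem. Sections 4, 5 and 6 derive the logical, database and algorithmic characterizations. Section 7 concludes.

## 2 Independence with Missing Data

The definitions follow (Link 2013). Let $V$ be a finite set of variables, and write $XY$ for $X\cup Y$. Each $w\in V$ has a finite domain $dom(w)$ that contains the *marker* $\mu$. An *event* of $X\subseteq V$ assigns to each $w\in X$ an element of $dom(w)$. It is *certain* if it never assigns $\mu$. A *probability model* consists of the domains and a probability distribution $P$ on the events of $V$. Marginals are also denoted by $P$.

An *SCI statement* is an expression $I(Y,Z\mid X)$ in which $X,Y,Z$ are pairwise disjoint, possibly empty, and have union $V$. We call $X$ its *condition* and $Y,Z$ its *sides*. A model *satisfies* the statement if

$$P(\mathbf x,\mathbf y,\mathbf z)\,P(\mathbf x)=P(\mathbf x,\mathbf y)\,P(\mathbf x,\mathbf z)\tag{1}$$

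for all certain events $\mathbf x$ of $X$ and all events $\mathbf y$ of $Y$ and $\mathbf z$ of $Z$. We write $\Sigma\models\varphi$ if every model that satisfies all members of $\Sigma$ satisfies $\varphi$. This is implication *under uncertainty*. Implication *under certainty* is defined in the same way, with domains that lack $\mu$.

We write $\Sigma\vdash\varphi$ if $\varphi$ can be derived from $\Sigma$ by the rules in Table 1. Juxtaposed sets in these rules are disjoint.

| Rule | Premises | Conclusion |
|---|---|---|
| trivial independence, $\mathcal T$ | none | $I(V-X,\emptyset\mid X)$ |
| symmetry, $\mathcal S$ | $I(Y,Z\mid X)$ | $I(Z,Y\mid X)$ |
| algebra, $\mathcal A$ | $I(YY',ZZ'\mid X)$ and $I(YZ,Y'Z'\mid X)$ | $I(YY'Z,Z'\mid X)$ |
| weak union, $\mathcal W$ | $I(Y,ZW\mid X)$ | $I(Y,Z\mid XW)$ |

*Table 1: Link's rule set $\mathfrak U$*

The *$X$-cut* $\Sigma[X]$ consists of the members of $\Sigma$ whose condition is a subset of $X$. Borrowing a word from database theory, we say that a statement *splits* two variables if one lies in each of its sides.

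We reuse Link's burglary example. Here $V=\{a,b,r,s\}$, the premises are $\Sigma_0=\{I(sb,r\mid a),\,I(s,b\mid ar)\}$, and the candidate consequence is $\varphi_0=I(s,br\mid a)$.

## 3 Axiomatic Characterization

**Soundness.** We include the routine verification so that the paper is self-contained.

**Lemma 1** *If $\Sigma\vdash\varphi$, then $\Sigma\models\varphi$.*

**Proof** Rules $\mathcal T$ and $\mathcal S$ are immediate from (1). For the other two, a certain event of the conclusion's condition restricts to a certain event $\mathbf x$ of $X$. If $P(\mathbf x)=0$, then (1) reads $0=0$. Otherwise put $Q=P(\cdot\mid\mathbf x)$.

For $\mathcal W$, the premise gives $Q(\mathbf y,\mathbf z,\mathbf w)=Q(\mathbf y)Q(\mathbf z,\mathbf w)$. Summing over $\mathbf z$ gives $Q(\mathbf y,\mathbf w)=Q(\mathbf y)Q(\mathbf w)$. Hence $Q(\mathbf y,\mathbf z,\mathbf w)Q(\mathbf w)=Q(\mathbf y,\mathbf w)Q(\mathbf z,\mathbf w)$, which is the conclusion.

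For $\mathcal A$, summing the second premise over $\mathbf y,\mathbf y'$ gives $Q(\mathbf z,\mathbf z')=Q(\mathbf z)Q(\mathbf z')$. The first premise then becomes
$$Q(\mathbf y,\mathbf y',\mathbf z,\mathbf z')=Q(\mathbf y,\mathbf y')Q(\mathbf z)Q(\mathbf z').$$
Summing over $\mathbf z'$ shows that $Q(\mathbf y,\mathbf y')Q(\mathbf z)=Q(\mathbf y,\mathbf y',\mathbf z)$, and substituting this gives the conclusion. ∎

**Pair models.** Take any domains that each contain a value other than $\mu$, and call that value $0$. For $X\subseteq V$ and distinct $u,v\in V-X$, the *pair model* $P_{X,u,v}$ is the following distribution.

| event | $X$ | $u$ | $v$ | all other variables | probability |
|---|---|---|---|---|---|
| $\mathbf e_1$ | $0$ | $\mu$ | $\mu$ | $\mu$ | $1/2$ |
| $\mathbf e_2$ | $0$ | $0$ | $0$ | $\mu$ | $1/2$ |

**Lemma 2** *The model $P_{X,u,v}$ violates an SCI statement $I(S,T\mid R)$ if and only if $R\subseteq X$ and the statement splits $u$ and $v$.*

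**Proof** If the statement does not split $u$ and $v$, then one of its sides contains neither. That side is constant, so (1) holds.

Suppose the statement splits $u$ and $v$, so that $R$ contains neither. If $R\not\subseteq X$, then some variable of $R$ is always $\mu$. Every certain event of $R$ has probability $0$, so (1) holds. If $R\subseteq X$, then $\mathbf e_1$ is certain on $R$, and at $\mathbf e_1$ equation (1) reads $\frac12\cdot1=\frac12\cdot\frac12$, which is false. ∎

**Completeness.** Link's theorem is the implication from (b) to (a) below.

**Theorem 3** *Let $\Sigma$ be a set of SCI statements over $V$, and let $\varphi=I(Y,Z\mid X)$ be an SCI statement over $V$. The following are equivalent.*

*(a) $\Sigma\vdash\varphi$.*

*(b) $\Sigma\models\varphi$.*

*(c) For all $u\in Y$ and $v\in Z$, some member of $\Sigma[X]$ splits $u$ and $v$.*

*The equivalence also holds if (b) refers only to models over fixed domains, each containing $\mu$ and at least one other value.*

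**Proof** (a)⇒(b) is Lemma 1.

(b)⇒(c). Let $u\in Y$ and $v\in Z$. By Lemma 2, $P_{X,u,v}$ violates $\varphi$. It therefore violates some member of $\Sigma$. By Lemma 2 again, that member lies in $\Sigma[X]$ and splits $u$ and $v$.

(c)⇒(a). Call $A\subseteq V-X$ *good* if $\Sigma\vdash I(A,V-XA\mid X)$. The set $V-X$ is good by $\mathcal T$. Complements in $V-X$ of good sets are good by $\mathcal S$. The union of good sets $A,B$ is good by $\mathcal A$, applied to the four sets $A\cap B$, $A-B$, $B-A$ and $V-XAB$. So all unions and intersections of good sets are good, the empty intersection being $V-X$.

If $I(S,T\mid R)\in\Sigma[X]$, then $\mathcal W$ and $\mathcal S$ move $T\cap X$ and $S\cap X$ into the condition and yield $I(S-X,T-X\mid X)$. Thus $S-X$ and $T-X$ are good. By (c), for all $u\in Y$ and $v\in Z$ there is therefore a good set $A_{uv}$ that contains $u$ but not $v$. Now
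$$Y=\bigcup_{u\in Y}\ \bigcap_{v\in Z}A_{uv},$$
because the intersection for $u$ is a subset of $YZ$ that contains $u$ and misses $Z$. Hence $Y$ is good, which is (a). ∎

In the example, $\Sigma_0[a]=\{I(sb,r\mid a)\}$ does not split $s$ and $b$. So $\Sigma_0\not\models\varphi_0$, and $P_{a,s,b}$ is a counterexample. If we add $I(sr,b\mid a)$ to $\Sigma_0$, then $\varphi_0$ becomes derivable, as $\{s\}=\{s,b\}\cap\{s,r\}$. Under certainty, $\Sigma_0$ already implies $\varphi_0$ by weak contraction, so the marker is essential to the criterion.

The assumption on fixed domains cannot be dropped. If $V=\{u,v\}$ and $dom(u)=\{\mu\}$, then $I(u,v\mid\emptyset)$ holds in every model. It is not derivable from the empty set, because (c) fails.

Taking all domains to be $\{0,1,\mu\}$ recovers Corollary 4 of (Link 2013).

**Corollary 4** *If $\Sigma\not\models\varphi$ for SCI statements $\Sigma\cup\{\varphi\}$, then some model with domains $\{0,1,\mu\}$ and two events of probability $1/2$ satisfies $\Sigma$ and violates $\varphi$.*

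**Proof** Criterion (c) fails for some pair $u,v$. By Lemma 2, $P_{X,u,v}$ is such a model, where $X$ is the condition of $\varphi$. ∎

## 4 Logical Characterizations

From now on, $\Sigma\cup\{\varphi\}$ is a set of SCI statements over $V$, with $\varphi=I(Y,Z\mid X)$, and (c) is the criterion of Theorem 3. The next three theorems are Theorems 6, 7 and 8 of (Link 2013).

**Situations.** Take a propositional variable $w'$ for each $w\in V$. A *situation* (Levesque 1989) assigns truth values to all literals $w'$ and $\neg w'$, and never makes both $w'$ and $\neg w'$ false. Conjunctions and disjunctions are evaluated as usual. Translate $\sigma=I(S,T\mid R)$ into
$$\sigma'=\bigvee_{w\in R}\neg w'\ \vee\ \Big(\bigwedge_{w\in S}w'\Big)\ \vee\ \Big(\bigwedge_{w\in T}w'\Big).$$
We write $\Sigma'\models_L\varphi'$ if every situation that makes $\sigma'$ true for all $\sigma\in\Sigma$ makes $\varphi'$ true.

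**Theorem 5** *$\Sigma\models\varphi$ if and only if $\Sigma'\models_L\varphi'$.*

**Proof** Suppose (c) holds and a situation makes $\varphi'$ false. Then $\neg w'$ is false for all $w\in X$, and $u',v'$ are false for some $u\in Y$ and $v\in Z$. Let $\sigma\in\Sigma[X]$ split $u$ and $v$. Every disjunct of $\sigma'$ is false.

Suppose (c) fails for $u,v$. Make exactly the literals $u'$, $v'$ and $\neg w'$ with $w\in X$ false. This is a situation since $u,v\notin X$. It makes $\sigma'$ false exactly when $\sigma$ has its condition in $X$ and splits $u$ and $v$. So it satisfies $\Sigma'$ but not $\varphi'$. ∎

**Reduction to certainty.** The cut reduces implication under uncertainty to the classical problem.

**Theorem 6** *$\Sigma$ implies $\varphi$ under uncertainty if and only if $\Sigma[X]$ implies $\varphi$ under certainty.*

**Proof** If (c) holds for $\Sigma$, then it holds for $\Sigma[X]$, so $\Sigma[X]\models\varphi$. This covers models without markers, which can be viewed as models in which $\mu$ has probability zero.

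If (c) fails for $u,v$, replace $\mu$ by an ordinary value $1$ throughout $P_{X,u,v}$. Every member of $\Sigma[X]$ has a constant side and is satisfied. The statement $\varphi$ is violated by the computation in Lemma 2. ∎

## 5 Characterization by Data Dependencies

Now regard the variables as attributes with infinite domains containing $\mu$. A *relation* is a finite set of tuples over $V$. For tuples $t,t'$, let $t[A]t'$ agree with $t$ on $A$ and with $t'$ elsewhere. The statement $\varphi$ corresponds to the multivalued dependency $\hat\varphi=X\twoheadrightarrow Y$ of Lien (1982). A relation satisfies $\hat\varphi$ if it contains $t[Y]t'$ whenever it contains tuples $t,t'$ that agree on $X$ and have no marker there. Let $\hat\Sigma=\{\hat\sigma\mid\sigma\in\Sigma\}$.

**Theorem 7** *$\Sigma\models\varphi$ if and only if every relation that satisfies $\hat\Sigma$ satisfies $\hat\varphi$.*

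**Proof** For one direction, Theorem 3 shows that it suffices to check the four rules on relations. Let $t,t'$ be tuples of the relation that agree, without markers, on the condition of the conclusion.

- For $\mathcal T$, we have $t[V-X]t'=t$.
- For $\mathcal S$, we have $t[Z]t'=t'[Y]t$.
- For $\mathcal W$, the premise already supplies the required tuple $t[Y]t'$.
- For $\mathcal A$, put $A=YY'$ and $B=YZ$. The tuple $t[B]t'$ belongs to the relation and agrees with $t$ on $X$. Hence $t[A\cup B]t'=t[A]\big(t[B]t'\big)$ belongs to it too.

Conversely, let (c) fail for $u,v$, and take the relation $\{\mathbf e_1,\mathbf e_2\}$ of the pair model. It violates $\hat\varphi$, since $\mathbf e_1[Y]\mathbf e_2$ has $\mu$ at $u$ and $0$ at $v$. Let $\sigma\in\Sigma$. If $\sigma$ splits $u$ and $v$, then its condition is not contained in $X$, so it includes an attribute that is $\mu$ in both tuples, and $\hat\sigma$ demands nothing. Otherwise the two tuples agree on one side of $\sigma$, and any tuple that $\hat\sigma$ demands is $\mathbf e_1$ or $\mathbf e_2$. ∎

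## 6 Algorithmic Characterization

Criterion (c) can be tested by standard partition refinement (see Paige and Tarjan 1987). Number the variables $1,\dots,|V|$, and give each statement $I(S,T\mid R)$ by repetition-free lists of $R$ and $S$. Let $N$ be $|V|$ plus the sum of $1+|R|+|S|$ over all statements in $\Sigma\cup\{\varphi\}$.

**Corollary 8** *Whether $\Sigma\models\varphi$ can be decided in time $\mathcal O(N)$ on a unit-cost random access machine.*

**Proof** Mark $X$ in an array, and scan the conditions to find $\Sigma[X]$. Give all variables of $V-X$ the same label. For each $I(S,T\mid R)\in\Sigma[X]$, run one round that relabels the variables of $S-X$. Each old label met in the round is replaced, on these variables, by its own fresh label. An array indexed by labels stores the replacement and the round in which it was made, so each relabelling takes constant time. At most $N$ labels are used.

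Two variables outside $X$ are split by such a statement exactly when just one of them lies in $S$. By induction on the rounds, they end with the same label exactly when no member of $\Sigma[X]$ splits them. So (c) holds if and only if no label occurs on both $Y$ and $Z$, which one more scan decides. ∎

In the example, the only round separates $\{s,b\}$ from $\{r\}$. The variables $s$ and $b$ share a label, so $\varphi_0$ is rejected.

## 7 Conclusion and Future Work

When every variable may be missing, an SCI statement is implied exactly when each pair of variables that it splits is also split by a premise in its cut. Pair models prove one direction and a union of intersections proves the other. Link's axiomatic, logical and database characterizations follow from this criterion, as does a linear-time test.

The example in Section 3 shows that the criterion fails when the marker is forbidden. It would be interesting to find an equally short argument for settings in which only some variables may be missing, and for statements that are not saturated.
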